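# Expected Nash Welfare with Many Users and I.I.D. Goods: Matching the Optimum with a Slightly Longer Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected Nash social welfare of a single episode in a multi-objective Markov decision process with $n$ users. The known approximation algorithm for this objective takes time exponential in $n$. We consider the case where states are goods drawn i.i.d. from a known distribution, each action gives the current good to one user, and nonnegative rewards are summed without discounting. We give an algorithm that is polynomial in the instance size and the horizon $T$. In $O(T\log\log\log n)$ steps, its policy earns at least the expected Nash welfare that the optimal history-dependent policy earns in $T$ steps. Only $O(T)$ steps are needed if each user has a bounded number of distinct rewards, or has positive rewards within a bounded ratio. In the same model we determine the value of foresight and of memory. To match a prophet who sees all $T$ goods in advance, a history-dependent policy needs a horizon longer by a factor of $\Theta(\log\log n)$ in the worst case. A stationary policy needs a factor of $\Theta(\log n)$.

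## 1 Introduction

A food bank asks a software agent to pass each donation to one of $n$ households as soon as it arrives. The households have different needs, but the pattern of donations is well known. The agent computes a fair share of each kind of donation for each household and distributes at random in those proportions. On paper every household does well. At the end of each month, however, some have received nothing they can use. The agent could favor those who have fallen behind, but a donation may suit several of them, and it does not know what will arrive tomorrow.

Fan, Peng, Tian and Fain [1] proposed judging such an agent by the expected Nash social welfare (NSW) of the rewards in one episode. This objective is zero on any episode that leaves out even one user. They proved it APX-hard by encoding the allocation of indivisible goods as a multi-objective Markov decision process (MOMDP). They also showed that stationary policies can be far from optimal. They asked what approximation guarantees are possible, and whether the difficulty of having many users is fundamental.

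We address these questions for the stationary, stochastic version of their allocation process, in which the goods are i.i.d. We measure a policy by how much longer it must run to earn the *full* welfare of a benchmark, and call this factor its *stretch*. It turns out that the exponential cost in computation can be exchanged for a stretch that barely depends on $n$.

### 1.1 Contributions and Outline

Sections 2–4 cover related work, the model and the definition of stretch. Except for Proposition 1, all results assume a known i.i.d. state distribution, one rewarded user per action, nonnegative rewards and a finite undiscounted horizon. They make no assumption on the range of the rewards or the rarity of the states.

1. Section 5 gives an algorithm, polynomial in the instance size and the horizon, that matches the optimal policy with stretch $O(\log\log\log n)$ (Theorem 1). The stretch is constant for $0/1$ rewards, and more generally when each user has boundedly many distinct rewards or a bounded ratio between positive rewards. If an action may reward many users, logarithmic stretch is necessary unless $\mathrm{NP}=\mathrm{RP}$ (Proposition 1).
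2. Section 6 shows that some history-dependent policy matches the prophet with stretch $O(\log\log n)$, and some stationary policy does so with stretch $O(\log n)$ (Theorem 2).
3. Both bounds of Theorem 2 are tight, even for $0/1$ rewards and even if one asks for only a constant fraction of the benchmark (Theorem 3). The logarithmic lower bound also holds for policies that use a clock, and against the optimal policy in place of the prophet.

Non-stationary action selection therefore reduces the worst-case stretch exponentially. The results are asymptotic: our constants are not optimized and exceed $10^8$.

## 2 Related Work

**Nonlinear welfare in MOMDPs.** The welfare of the *expected* reward vector can be optimized by convex programming [2]. For expected welfare, Peng, Tian and Fain [3] give an additive approximation for uniformly continuous welfare functions in general MOMDPs, in time exponential in $n$. Rohwedder and Zenklusen [4] give a quasi-polynomial logarithmic approximation for monotone submodular trajectory rewards. This covers $\sum_u\ln(1+G_u)$, where $G_u$ is the reward of user $u$, but it approximates the logarithm and not NSW itself.

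**Fair allocation.** Offline NSW has constant-factor approximations [5]. We borrow from that literature the idea of treating a user's best good separately from the remaining goods [5, 6]. Online, there are competitive algorithms for divisible goods with predictions [7] and additive regret bounds for i.i.d. goods [8]. Recent fair prophet inequalities [9, 10] concern arriving *agents*. In that model the ex-post Nash ratio tends to zero when there is one item per agent [10].

**Augmentation and stochastic matching.** Stretch is a form of resource augmentation [11], and is close to the competition complexity of prophet inequalities [12]. Linear relaxations of the optimal online policy [13] and Poisson arrivals [14] are standard in stochastic matching.

The closest technique is due to Crutchfield et al. [15]. They obtain an $O(\log\log n)$ approximation for finishing $n$ jobs on unreliable machines, using rounds that double the work given to each unfinished job. Our stages double in the same way, but each user runs them on its own timetable.

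The drop from $\log n$ to $\log\log n$ recalls balanced allocations [16], and Lemma 5 is a witness argument in that tradition [17]. Lemma 2 combines the Gibbs variational principle with a sequential coupling in the spirit of Marton [18]. The instance in Theorem 3(a) resembles Luby's soliton distribution [19].

Two features separate our guarantees from these. They apply to unsmoothed expected NSW at every horizon, even when that expectation is dominated by exponentially rare episodes. They also take polynomial time for any number of users. Our model is narrower than that of [3], and it does not include the fixed sequence of goods in the hardness proof of [1].

## 3 Preliminaries

**Allocation MOMDP.** There are $n\ge2$ users, a finite state set $\mathcal S$, a distribution $q$ with full support on $\mathcal S$, and rewards $r_u(s)\ge0$. At each step a state $s\sim q$ is drawn independently of the past. We call it a *good* of type $s$. Action $u$ gives reward $r_u(s)$ to user $u$ and nothing to the others. We allow goods to be discarded, since giving them to an arbitrary user can only help. The vector of total rewards is $\mathbf G=(G_1,\dots,G_n)$. For computational statements, the input numbers are rational.

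**Policies.** A *policy* may use the whole history and private randomness. It is *Markov* if it uses only the step number, the current state and fresh randomness. It is *stationary* if it also ignores the step number. A *prophet* sees all goods before allocating any.

**Poisson processes.** We use three standard facts about a Poisson process $\Pi$ with finite intensity measure $\eta$ [20].

- Its restrictions to disjoint sets are independent.
- For $f\ge0$, $\mathbb E\exp(-\sum_{z\in\Pi}f(z))=\exp(-\int(1-e^{-f})\,d\eta)$.
- *Harris inequality.* If $F_1,\dots,F_n$ are bounded nonnegative functions of $\Pi$ that never decrease when a point is added, then $\mathbb E\prod_uF_u\ge\prod_u\mathbb EF_u$.

## 4 Problem Formulation

### 4.1 Expected Welfare

Put $\alpha=1/n$ and $\mathrm{NSW}(\mathbf G)=\prod_uG_u^\alpha$. Let $\mathrm{OPT}(T)$ be the largest value of $\mathbb E\,\mathrm{NSW}(\mathbf G)$ attained by a policy with horizon $T$. Let $\mathrm{PRO}(T)$ be the corresponding value for a prophet. We assume that $T\ge n$ and that every user values some good, since otherwise both benchmarks are zero.

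**Example.** Suppose every user values every good at $1$, and $T=n$. Serving the users in turn gives welfare $1$. Choosing a uniformly random user at each step gives the same expected reward vector, but its expected welfare is only $n!/n^n$.

### 4.2 Stretch

**Definition 1.** A policy *matches* a benchmark for horizon $T$ with *stretch* $\kappa$ if it runs for at most $\kappa T$ steps and its expected NSW is at least the benchmark.

**Lemma 1.** Running a policy $c$ times in succession multiplies its expected NSW by at least $c$.

*Proof.* NSW is concave and homogeneous of degree one, so $\mathrm{NSW}(\mathbf x+\mathbf y)\ge\mathrm{NSW}(\mathbf x)+\mathrm{NSW}(\mathbf y)$. ∎

A constant-factor loss in welfare therefore costs only a constant factor in stretch.

## 5 Optimizing Welfare

We first note why some restriction on the MOMDP is needed. Dinur and Steurer [21] proved that, for every $\varepsilon>0$, it is NP-hard to approximate set cover within $(1-\varepsilon)\ln N$, where $N$ is the size of the instance.

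**Proposition 1.** Suppose an action may reward many users. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy matches $\mathrm{OPT}(T)$ with stretch $(1-\varepsilon)\ln n$, even with a single state.

*Proof.* Let the users be the elements of a set cover instance. Let each set be an action that gives reward $1$ to its members. If a cover of size $T$ exists, then $\mathrm{OPT}(T)\ge1$. Over $\kappa T$ steps NSW is at most $\kappa T$, and it is positive only if the chosen sets form a cover. A policy with stretch $\kappa$ thus finds a cover of size at most $\kappa T$ with probability at least $1/(\kappa T)$. Repeating it, for each possible $T$, gives a randomized $\kappa$-approximation. ∎

For allocation MOMDPs we can do much better. Let $L=\lceil\log_2\log_2n\rceil$, and let $D$ be the largest number of distinct positive rewards of any one user.

**Theorem 1.** Given an allocation MOMDP and a horizon $T$, one can compute and execute, in time polynomial in the instance size and $T$, a policy that matches $\mathrm{OPT}(T)$ with stretch
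$$O\bigl(1+\log\min\{D,\,L+1\}\bigr).$$
If each user's positive rewards lie within a ratio $\beta$, then $D$ may be replaced by $2+\log_2\beta$.

### 5.1 Separating the Users

Put $H=12T$. A *solo rule* for user $u$ faces $H$ i.i.d. goods and accepts any subset of them, possibly at random. It is *online* if each decision is made before later goods are seen. Write $G_u$ for the total reward it accepts and $M_u$ for the largest single reward it accepts, with $M_u=0$ if it accepts nothing. Its *usage* of type $s$ is
$$a_u(s)=\frac{\mathbb E[\text{number of accepted goods of type }s]}{H\,q(s)}.$$

**Definition 2.** A *plan* is one solo rule per user, such that $\sum_ua_u(s)\le1$ for every $s$. Its *value* is $\Phi=\prod_u\mathbb E[G_u^\alpha]$. A plan is online if all its rules are.

The value of a plan is a product of expectations, whereas a policy can profit from correlation between users. The next lemma shows that the longer horizon $H$ makes up for all such correlation.

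**Lemma 2.** There is an online plan of value at least $\mathrm{OPT}(T)/2$. There is a plan of value at least $\mathrm{PRO}(T)/2$.

*Proof.* Let $\pi$ be a deterministic optimal policy or prophet, with expected welfare $V>0$. Let $\mathbf G(\sigma)$ be its reward vector on the sequence $\sigma\in\mathcal S^T$. Define the tilted distribution
$$Q(\sigma)=\frac{\mathrm{NSW}(\mathbf G(\sigma))}{V}\prod_tq(\sigma_t),\qquad \rho_t(s)=\frac{Q(\sigma_t=s\mid\sigma_{<t})}{q(s)}.$$
Abbreviate $\rho_t(\sigma_t)$ to $\rho_t$. On the support of $Q$ we have $\prod_t\rho_t=\mathrm{NSW}(\mathbf G(\sigma))/V$. Hence
$$\ln V=\mathbb E_Q\Bigl[\alpha\sum_u\ln G_u(\sigma)-\sum_t\ln\rho_t\Bigr].\tag{1}$$

We now build a sequence $\sigma\sim Q$ from a stream of real goods. Suppose $\sigma_{<t}$ has been built and a real good $s$ arrives. With probability $\min\{1,\rho_t(s)/3\}$, append $s$ and call it *genuine*. Otherwise discard it, and possibly append a *fictitious* good. Choose the fictitious good so that each type $s'$ is appended in this way with unconditional probability $q(s')(\rho_t(s')/3-1)_+$.

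This is possible because the genuine and fictitious probabilities for type $s$ add up to $q(s)\rho_t(s)/3$, and these sum to $1/3$ over all types. The construction has three properties.

- The sequence $\sigma$ has law $Q$.
- Given $\sigma$, its entries are genuine independently, with probabilities $\min\{1,3/\rho_t\}$.
- The number $N$ of real goods used is independent of $\sigma$ and of which entries are genuine.

A Chernoff bound gives $\Pr[N>H]\le\Pr[\mathrm{Bin}(12T,1/3)\le T]\le e^{-T}\le e^{-n}$.

Run this construction on $H$ real goods. Give each genuine good to the user who receives that entry of $\sigma$ under $\pi$. This is online if $\pi$ is. If $\pi$ is a prophet and $N>H$, discard everything. The goods received by the users define a plan. Let $G'_u$ be the reward of $u$ in this plan, and write $t\to u$ when $\pi$ gives entry $t$ to $u$.

If $N\le H$ and all of $u$'s entries are genuine, then $G'_u=G_u(\sigma)$. By Jensen's inequality, with $\ln_+x=\max\{\ln x,0\}$,
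$$\mathbb E[(G'_u)^\alpha]\ge(1-e^{-n})\exp\mathbb E_Q\Bigl[\alpha\ln G_u(\sigma)-\sum_{t\to u}\ln_+(\rho_t/3)\Bigr].\tag{2}$$
For $x\ge0$ we have $x\ln_+(x/3)\le x\ln x-x+1$. Averaging this over $s\sim q$ with $x=\rho_t(s)$ gives $\mathbb E_Q\ln_+(\rho_t/3)\le\mathbb E_Q\ln\rho_t$. Each entry goes to at most one user. Multiplying (2) over all users and applying (1) therefore gives $\Phi\ge(1-e^{-n})^nV\ge V/2$. ∎

**Lemma 3.** An online plan of value at least $\mathrm{OPT}(T)/6$ can be computed in polynomial time, together with its usages and the distribution of each $M_u$.

*Proof.* Let $r_{\min}$ and $r_{\max}$ be the smallest and largest positive rewards. Use the grid consisting of $0$ and the points $r_{\min}(1+1/H)^j\le Hr_{\max}$ for $j\ge0$. It has polynomial size. Give each user a counter that starts at $0$, adds each accepted reward, and is then rounded down to the grid. Its final value $x_u$ satisfies $G_u/e\le x_u\le G_u$.

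For each user and step, take as variables the joint probabilities of the counter, the arriving type and the decision. Every online rule satisfies the usual linear flow constraints on these variables. Conversely, every solution of those constraints is realized by a rule that depends only on the step, counter and type. Both $a_u(s)$ and $z_u=\mathbb E[x_u^\alpha]$ are linear in the variables.

Maximize $\sum_u\ln z_u$ subject to the flow constraints and $\sum_ua_u(s)\le1$. By Lemma 2, the optimum has $\prod_uz_u\ge\mathrm{OPT}(T)/(2e)$.

Uniformly random allocation shows that this optimum is at least $2^{-\mathrm{poly}}$, so each $z_u$ at the optimum lies between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. We may therefore approximate $\ln$ on that range by polynomially many linear pieces and use rational approximations of the coefficients. The resulting linear program finds $\prod_uz_u$ within a factor $e/3$ of its optimum. The distribution of $M_u$ follows by dynamic programming. ∎

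### 5.2 Non-stationary Staged Allocation

Fix a plan. For $0\le\ell\le L$, define the *threshold* $v_{u,\ell}$ as the largest positive reward $v$ of user $u$ such that
$$\Pr[M_u<v]\le2^{-2^\ell}.$$
Set $v_{u,\ell}=0$ if there is no such reward. Thresholds are nonincreasing in $\ell$.

The policy will give each user a good worth at least $v_{u,\ell}$ with a comparable failure probability. A user who remains unserved claims ever larger shares of the goods. This is affordable because such users become rare very quickly.

Put $B_0=1$ and $B_i=8^{2^i}$ for $i\ge1$. The *rate* and *length* of stage $i$ with threshold $v$ are
$$\lambda_{u,i}(v)=\sum_{s:\,r_u(s)\ge v}q(s)\min\{1,B_ia_u(s)\},\qquad \Delta_{u,i}(v)=\frac{2^i}{\lambda_{u,i}(v)}.$$

**Arrivals.** We describe the policy in continuous time, and Lemma 7 converts it to a fixed horizon. An *arrival* is a triple $(t,s,\xi)$ consisting of a time, a type and a mark on a circle of circumference $1$. Let $m$ be the product of Lebesgue measure on time, $q$, and the uniform measure on the circle. Arrivals form a Poisson process $\Pi$ with intensity $40m$.

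For each $i$ and $s$, lay arcs $J_{u,i}(s)$ of lengths $\min\{1,B_ia_u(s)\}$ end to end around the circle, one per user. Their total length is at most $B_i$, so each point lies in at most $B_i$ of them. In particular, the stage-$0$ arcs are disjoint.

**Static phases.** In a *static phase*, arrival $(t,s,\xi)$ goes to the user with $\xi\in J_{u,0}(s)$, if there is one. Different users receive independent Poisson collections of goods.

**Passes.** In a *pass*, each user follows a possibly empty *script*. A script consists of consecutive stages $0,1,\dots,k$, each with a positive threshold. Stage $i$ with threshold $v$ occupies a time interval $I$ of length $\Delta_{u,i}(v)$. It defines the *box*
$$N_{u,i}=\{(t,s,\xi):t\in I,\ r_u(s)\ge v,\ \xi\in J_{u,i}(s)\}.$$
Thus $m(N_{u,i})=2^i$, and every point lies in at most $B_i$ boxes of stage $i$.

All users begin the pass unserved. An unserved user claims every arrival in its boxes. The arrival goes to the claimant in the highest stage, with ties broken by index. That user is then *served* and makes no more claims in this pass.

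> **Algorithm 1: Staged Allocation**
>
> 1. Compute the plan of Lemma 3 and its thresholds.
> 2. Run a static phase of length $H$.
> 3. Give each user $u$ the sorted list of its distinct positive thresholds. For $v$ in this list, let $\ell_u(v)$ be the largest $\ell$ with $v_{u,\ell}=v$.
> 4. Repeat the following $P=1+\lfloor\log_2\min\{D,L+1\}\rfloor$ times.
>    - Each user with a nonempty list *tests* a median $v$ of that list. Its script has stages $0,\dots,\ell_u(v)$, all with threshold $v$.
>    - Run a pass of length $20H$.
>    - A served user deletes $v$ and all smaller entries. An unserved user deletes $v$ and all larger entries.

### 5.3 Analysis

We first check that the scripts fit in a pass. An online rule must pay for its stages one after another. A rule with foresight is only known to pay for each stage separately. This difference is the source of the $\log\log n$ in Section 6.

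**Lemma 4.** Suppose $v>0$, $\ell\le L$ and $\Pr[M_u<v]\le2^{-2^\ell}$. Then $\Delta_{u,\ell}(v)\le10H$. If the solo rule is online, then $\sum_{i=0}^\ell\Delta_{u,i}(v)\le20H$.

*Proof.* Drop $u$ and $v$ from the notation, and call a good *useful* if it is worth at least $v$. The expected number of accepted useful goods is $H\lambda_0$ and is at least $1/2$. So $\Delta_0\le2H$.

Let $x_t$ be the probability that no useful good among the first $t$ is accepted. Fix $i\ge1$ and put $k=2^i$. Let $t<t'$ satisfy $x_t\ge2^{-k/2}$ and $x_{t'}\le2^{-k}$. Assume that either the rule is online or $t=0$. We claim that
$$\Delta_i\le2k+8(t'-t)+4k\,4^{-k}H.\tag{3}$$

This is immediate if $\lambda_i>1/2$ or if $\lambda_i(t'-t)\ge k/8$, so assume neither holds. Call a useful type *heavy* if $B_ia(s)\ge1$, and *light* otherwise. Heavy types have total probability at most $\lambda_i$. The expected number of accepted light goods is at most $H\lambda_i/B_i$.

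The event defining $x_t$ is independent of the goods after step $t$. Consider the case where it occurs and no heavy good arrives in steps $t+1,\dots,t'$. Using $1-p\ge4^{-p}$ for $0\le p\le1/2$, we obtain
$$2^{-k}\ge x_{t'}\ge x_t\,4^{-\lambda_i(t'-t)}-\frac{H\lambda_i}{B_i}\ge2^{-3k/4}-\frac{H\lambda_i}{B_i}.$$
Since $k\ge2$, this gives $H\lambda_i/B_i\ge2^{-k}/4$. Hence $\Delta_i\le4k\,4^{-k}H$, proving (3).

We have $2^{L+2}\le8\log_2n\le H$ and $\sum_{i\ge1}4\cdot2^i\,4^{-2^i}\le1$. For $\ell\ge1$, taking $i=\ell$, $t=0$ and $t'=H$ in (3) proves the first assertion.

For an online rule, let $t_i$ be the first $t$ with $x_t\le2^{-2^i}$. Apply (3) with $t=t_{i-1}-1$ and $t'=t_i$ for $1\le i\le\ell$. The differences $t'-t$ sum to at most $H+L\le2H$. The stage lengths therefore sum to at most $2H+H+16H+H=20H$. ∎

The main difficulty is contention. If one user is unserved, the users who want the same goods are more likely to be unserved too. The next lemma shows that this affects a user's failure probability by at most a constant factor in the exponent.

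**Lemma 5.** Fix any scripts for a pass.

(a) If user $u$ has a stage $\ell$, then $u$ is unserved at the end of that stage with probability at most $4^{-2^\ell}$.

(b) Adding an arrival never delays the time at which any user is served.

*Proof.* For (b), note that each arrival has a fixed priority order over the users whose boxes contain it. Suppose one run's unserved set is contained in another's just before a common arrival. The winner in the larger set either also wins in the smaller set or does not belong to it. So the containment persists. An extra arrival can only shrink the smaller set.

For (a), consider all pairs $(w,i)$ such that user $w$ has a stage $i+1$. For a union of boxes $R$, define
$$\mathrm{load}_{w,i}(R)=m(R\cap N_{w,i+1})+|\Pi\cap R\cap N_{w,i+1}|.$$
Say that the box $N_{w,i}$ *fails* if $w$ is unserved at the end of stage $i$. Let $F$ be the event that $N_{u,\ell}$ fails.

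*Step 1: a failure produces a region with few arrivals.* On $F$, start with $R=N_{u,\ell}$. While some pair $(w,i)$ satisfies
$$N_{w,i}\text{ fails},\qquad\mathrm{load}_{w,i}(R)\ge1,\qquad m(R\cap N_{w,i})<2^{i-1},$$
add $N_{w,i}$ to $R$, choosing the first such pair in a fixed order. Let $\mathcal A$ be the set of pairs added, and let $W=m(R)$ at termination. Each added box contributes at least half of its measure. Therefore
$$W\ge2^\ell,\qquad\sum_{(w,i)\in\mathcal A}2^i\le2W.\tag{4}$$

Every arrival $z\in R$ lies in a failed box. It was claimed by the owner of that box and given to some other user $w$, in some stage $j$. We have $j\ge1$. Otherwise the priority rule would put both users in stage $0$, whose boxes are disjoint.

The boxes $N_{w,0},\dots,N_{w,j-1}$ all fail, and $z$ makes $\mathrm{load}_{w,j-1}(R)\ge1$. Termination then implies that $R$ contains at least half of $N_{w,j-1}$ by measure. If $j\ge2$, that half has measure at least $1$, so $\mathrm{load}_{w,j-2}(R)\ge1$. Continuing downward gives $m(R\cap N_{w,0})\ge1/2$.

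Distinct arrivals go to distinct users, and their stage-$0$ boxes are disjoint. Thus
$$|\Pi\cap R|\le2W.\tag{5}$$

*Step 2: the region can be guessed.* Independently of $\Pi$, draw independent exponential variables $\zeta_{w,i}$ with rates $p_i=2^{-i-1}/B_{i+1}$. Start with $R'=N_{u,\ell}$. Repeatedly add $N_{w,i}$ for the first unused pair with $\mathrm{load}_{w,i}(R')\ge\zeta_{w,i}$, until there is none. This procedure looks only at arrivals inside the region built so far.

Fix $\Pi\in F$. Let $E$ be the event that $\zeta_{w,i}\le1$ for all pairs in $\mathcal A$, and $\zeta_{w,i}>\mathrm{load}_{w,i}(R)$ for all other pairs. On $E$ we have $R'=R$. Indeed, no pair outside $\mathcal A$ can be selected while $R'\subseteq R$. Every pair in $\mathcal A$ is eventually selected, by induction on the order in Step 1.

We bound $\Pr[E\mid\Pi]$ from below. First,
$$\Pr[\zeta_{w,i}\le1]\ge p_i/2=2^{-(i+2+6\cdot2^i)}\ge2^{-8\cdot2^i}.$$
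By (4), the conditions on $\mathcal A$ hold with probability at least $2^{-16W}\ge e^{-12W}$. Second, the overlap bound and (5) give $\sum_w\mathrm{load}_{w,i}(R)\le3WB_{i+1}$. Hence $\sum_{w,i}p_i\,\mathrm{load}_{w,i}(R)\le3W$, and the other conditions hold with probability at least $e^{-3W}$. Together,
$$\Pr[E\mid\Pi]\ge e^{-15W}.\tag{6}$$

*Step 3: a guessed region rarely has so few arrivals.* For any fixed set $A$,
$$\mathbb E\exp\bigl(20\,m(A)-|\Pi\cap A|\bigr)=\exp\bigl((20-40(1-e^{-1}))\,m(A)\bigr)\le1.$$
Given the variables $\zeta$, Step 2 reveals $\Pi$ on finitely many disjoint sets, each determined by what was revealed before. Applying the last inequality to these sets in turn, and then using (4)–(6), gives
$$1\ge\mathbb E\exp\bigl(20\,m(R')-|\Pi\cap R'|\bigr)\ge\mathbb E\bigl[\mathbf 1_F\,e^{-15W}e^{18W}\bigr]\ge\Pr[F]\,e^{3\cdot2^\ell}.$$
This proves (a). ∎

Next we show that a static phase, together with one sufficiently reliable good, recovers a user's value in the plan.

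**Lemma 6.** Fix a plan and a user $u$. Let $Z$ be the reward of $u$ in a static phase of length $H$. Let $Y\ge0$ be independent of $Z$ and satisfy
$$\Pr[Y<v_{u,\ell}]\le2\cdot4^{-2^\ell}\qquad(0\le\ell\le L).\tag{7}$$
Then $\mathbb E[G_u^\alpha]\le300^\alpha\,\mathbb E[\max\{Y,Z\}^\alpha]$.

*Proof.* Drop the index $u$ and put $X=\max\{Y,Z\}$. We first show that for all $t>0$,
$$\Pr[Y<t]\le2\Pr[M<t]+\alpha.\tag{8}$$
This is trivial if $\Pr[M<t]>1/2$. Otherwise take the largest $\ell\le L$ with $\Pr[M<t]\le2^{-2^\ell}$. Then $v_\ell\ge t$. If $\ell<L$, maximality gives $4^{-2^\ell}<\Pr[M<t]$. If $\ell=L$, then $2\cdot4^{-2^L}\le2/n^2\le\alpha$. In both cases (7) gives (8).

Let $\nu$ be the measure on positive reals that counts the expected number of goods of each reward accepted by the solo rule. Then $Z$ is the sum of a Poisson process with intensity $40\nu$. Define
$$\mu(t)=\int\min\{v/t,1\}\,d\nu(v).$$
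This function is continuous and nonincreasing, and tends to $0$. Let $\theta$ be the largest $t>0$ with $\mu(t)\ge1/2$, or $0$ if there is none. Then $\nu((\theta,\infty))\le1/2$, and $\mu(\theta)=1/2$ if $\theta>0$. We treat rewards below and above $\theta$ separately.

*Below $\theta$.* Let $0<t\le\theta$. The event $Z<t$ implies that the sum of $\min\{v/t,1\}$ over the points of the process is less than $1$. The Laplace formula therefore gives
$$\Pr[Z<t]\le e^{1-20\mu(t)}\le\tfrac12e^{-\mu(t)}.\tag{9}$$
Markov's inequality gives, for all but finitely many $t$,
$$\Pr[M<t\le G]\le\frac1t\int_{v<t}v\,d\nu(v)=-t\mu'(t).$$
Now $\Pr[M<t]=\Pr[G<t]+\Pr[M<t\le G]$. Multiplying (8) by (9) thus yields
$$\Pr[X<t]\le\Pr[G<t]-t\mu'(t)e^{-\mu(t)}+\alpha.$$
Integrate against $\alpha t^{\alpha-1}dt$ on $(0,\theta)$. Since $\int-\mu'e^{-\mu}\,dt\le1$, we obtain
$$\mathbb E\min\{G,\theta\}^\alpha\le\mathbb E\min\{X,\theta\}^\alpha+2\alpha\theta^\alpha.\tag{10}$$

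*Above $\theta$.* The function $h(x)=(\theta+x)^\alpha-\theta^\alpha$ is concave and vanishes at $0$, so it is subadditive. Hence
$$\mathbb E(G^\alpha-\theta^\alpha)_+\le\mathbb Eh(G)\le\int h\,d\nu.$$
For $0<v\le\theta$ we have $h(v)\le\alpha\theta^\alpha v/\theta$. These rewards contribute at most $\alpha\theta^\alpha/2$ to the integral.

For $v>\theta$ we have $h(v)\le g(v)$, where $g(v)=((2v)^\alpha-\theta^\alpha)\mathbf 1_{v>\theta}$ is nondecreasing. Each set $\{g>y\}$ with $y\ge0$ is a ray of some $\nu$-measure $x\le1/2$. The variable $Z$ lies in this ray with probability at least $1-e^{-40x}\ge x$. Integrating over $y$ gives $\int g\,d\nu\le\mathbb Eg(Z)\le\mathbb Eg(X)$. Therefore
$$\mathbb E(G^\alpha-\theta^\alpha)_+\le\mathbb Eg(X)+\alpha\theta^\alpha/2.\tag{11}$$

Finally, $\min\{X,\theta\}^\alpha+g(X)\le(2X)^\alpha$, and (9) implies $\theta^\alpha\le2\,\mathbb EX^\alpha$. Adding (10) and (11) gives
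$$\mathbb EG^\alpha\le(2^\alpha+5\alpha)\,\mathbb EX^\alpha\le(2e^5)^\alpha\,\mathbb EX^\alpha\le300^\alpha\,\mathbb EX^\alpha.\qquad∎$$

It remains to pass to a fixed horizon. We cannot simply ignore runs with unusually many arrivals, because rare runs may carry most of the expected welfare.

**Lemma 7.** Suppose a continuous-time policy sees an expected number $\Lambda\ge n$ of arrivals, with $\Lambda$ an integer, and has expected NSW equal to $V$. Then a policy with horizon $16\Lambda$ has expected NSW at least $V/2$. If the original policy consists only of static phases, the new one can be taken to be stationary.

*Proof.* Given a number $K$ of arrivals, a policy can draw their times and marks itself and attach them, in time order, to $K$ goods. Let $V_K$ be the resulting expected welfare. Then $V=\mathbb EV_K$ for $K\sim\mathrm{Poisson}(\Lambda)$.

Instead draw $K$ from the equal mixture of $\mathrm{Poisson}(\Lambda)$ and $\mathrm{Poisson}(2\Lambda)$. This multiplies the probability of $K$ by $(1+e^{-\Lambda}2^K)/2$. If $K\le16\Lambda$, use the first $K$ real goods, which earns $V_K$. Otherwise place the real goods in a uniformly random set of $16\Lambda$ of the $K$ positions, and simulate the other goods.

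In the second case, condition on a simulated run with positive welfare, and pick each user's best good. These $n$ goods are all real with probability
$$\binom{16\Lambda}{n}\Big/\binom Kn\ge\Bigl(\frac n{eK}\Bigr)^n.$$
The geometric mean of the users' numbers of goods is at most $K/n$. So the best goods alone provide at least an $n/K$ fraction of the simulated welfare. The real expected welfare is therefore at least $(n/eK)^{2n}V_K$.

Since $K>16\Lambda\ge16n$, we have
$$2n\ln(eK/n)\le0.6K\le K\ln2-\Lambda.$$
Thus $(n/eK)^{2n}\ge e^\Lambda2^{-K}$, and the extra probability of this $K$ makes up for the loss. Summing over $K$ gives at least $V/2$.

With only static phases, every real good that is used is allocated by the same stationary rule. Applying that rule to all $16\Lambda$ goods is at least as good. ∎

**Proof of Theorem 1.** Lemma 4 shows that the scripts in Algorithm 1 fit in their passes. Each pass at least halves each list, so all lists are empty after $P$ passes. Let $Z_u$ be the reward of $u$ in the static phase. Let $Y_u$ be the largest threshold that $u$ tests successfully, or $0$ if there is none. The total reward of $u$ is at least $\max\{Y_u,Z_u\}$.

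Consider an idealized version of $u$'s binary search, in which a test of $v$ fails independently with probability exactly $4^{-2^{\ell_u(v)}}$. Call its result $\tilde Y_u$. If $\tilde Y_u<v_{u,\ell}$, then a test of some threshold $v\le v_{u,\ell}$ failed. These thresholds have distinct indices $\ell_u(v)\ge\ell$, and each is tested at most once. Hence
$$\Pr[\tilde Y_u<v_{u,\ell}]\le\sum_{j\ge\ell}4^{-2^j}\le2\cdot4^{-2^\ell},$$
which is (7).

Put $f_u(y)=\mathbb E\max\{y,Z_u\}^\alpha$, a nondecreasing function. Let $\psi_u^p$ be the expected final value of $f_u$ if $u$'s search continues ideally from its actual state after $p$ passes. A successful test of $v$ leads to a result of at least $v$. A failed test leads to a result below $v$. So $\psi_u^{p+1}$ is at least as large after success as after failure.

Condition on the first $p$ passes. By Lemma 5(b), each $\psi_u^{p+1}$ is a nondecreasing function of the arrivals in the next pass. By Lemma 5(a), its conditional mean is at least $\psi_u^p$. The Harris inequality gives $\mathbb E\prod_u\psi_u^{p+1}\ge\mathbb E\prod_u\psi_u^p$.

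The $Z_u$ are independent of each other and of the passes. By Lemma 6, the expected welfare of Algorithm 1 is at least
$$\mathbb E\prod_uf_u(Y_u)\ \ge\ \prod_u\mathbb Ef_u(\tilde Y_u)\ \ge\ \frac{\Phi}{300}\ \ge\ \frac{\mathrm{OPT}(T)}{1800}.$$
The algorithm expects $40H(1+20P)$ arrivals. Lemma 7 turns it into a policy with horizon $O(PT)$ and expected welfare at least $\mathrm{OPT}(T)/3600$. By Lemma 1, repeating this policy $4000$ times gives at least $\frac{10}{9}\mathrm{OPT}(T)$.

To execute the policy in polynomial time, truncate $K$ at a sufficiently large polynomial and sample all random variables to polynomially many bits. This changes the run with probability at most $2^{-b}$, for any chosen polynomial $b$. Welfare is at most $r_{\max}$ times the horizon, and $\mathrm{OPT}(T)\ge r_{\min}(\min_sq(s))^n$. The factor $\frac{10}{9}$ therefore absorbs the error.

For the last assertion of the theorem, round every positive reward down to a power of two. This leaves at most $2+\log_2\beta$ distinct positive rewards per user. It loses at most a factor of two in welfare, which Lemma 1 recovers. ∎

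## 6 Comparison with Baselines

We now compare history-dependent policies with two baselines: the prophet, and policies that do not remember past rewards.

### 6.1 Matching the Prophet

**Theorem 2.** For every allocation MOMDP and horizon $T$:

(a) some policy matches $\mathrm{PRO}(T)$ with stretch $O(L+1)$, that is, $O(\log\log n)$;

(b) some stationary policy matches $\mathrm{PRO}(T)$ with stretch $O(\log n)$.

*Proof.* Take the plan of value $\Phi\ge\mathrm{PRO}(T)/2$ from Lemma 2. In both parts, begin with a static phase of length $H$, and define $Z_u$ and $f_u$ as before.

(a) Run one pass of length $10H(L+1)$. User $u$ has a stage $i$ with threshold $v_{u,i}$ for each $i\le L$ with $v_{u,i}>0$. These stages fit by the first assertion of Lemma 4.

Let $Y_u=v_{u,i}$ if $u$ is served in stage $i$, and let $Y_u=0$ if $u$ is never served. The thresholds are nonincreasing, so Lemma 5(a) gives (7). By Lemma 5(b), $Y_u$ is nondecreasing in the arrivals. The Harris inequality and Lemma 6 give expected welfare at least $\prod_u\mathbb Ef_u(Y_u)\ge\Phi/300$.

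(b) Run a second static phase, of length $2^LH=O(T\log n)$. Let $Y_u$ be the largest reward that $u$ receives in it. If $v_{u,\ell}>0$, then $H\lambda_{u,0}(v_{u,\ell})\ge1/2$, so
$$\Pr[Y_u<v_{u,\ell}]\le e^{-20\cdot2^L}.$$
Thus (7) holds. The users' rewards are independent, and Lemma 6 again gives expected welfare at least $\Phi/300$.

In both cases, Lemmas 7 and 1 finish the proof. ∎

Theorem 2 asserts only existence. Combining part (a) with Theorem 1 gives a polynomial-time policy that matches the prophet with stretch $O(\log\log n\cdot\log\log\log n)$. For bounded $D$ or $\beta$, its stretch is $O(\log\log n)$.

### 6.2 Lower Bounds

The following bounds hold regardless of computation. In both instances, the state is the set of users who *want* the good. These users value it at $1$, and all others value it at $0$.

**Theorem 3.** For every $n\ge2$ there are allocation MOMDPs with $0/1$ rewards that have the following properties.

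(a) $\mathrm{PRO}(100n)\ge1/2$, but every policy with horizon at most $\frac n2\ln\ln(en)$ has expected NSW at most $54/\ln\ln(en)$.

(b) $\mathrm{OPT}(4n)\ge1/2$, but every Markov policy with horizon at most $\frac n4\log_2n$ has expected NSW at most $(\log_2n)/(4\sqrt n)$.

*Proof.* (a) For each good, draw $j$ uniformly from $\{1,\dots,n\}$. Each user wants the good independently with probability $1/j$. Let $p_k$ be the probability that at least one of $k$ given users wants it, and put $\phi_k=k\ln(en/k)$. We have
$$\tfrac12\min\{1,k/j\}\le1-(1-1/j)^k\le\min\{1,k/j\}.$$
Comparing a harmonic sum with an integral gives $\phi_k/2\le\sum_{j=1}^n\min\{1,k/j\}\le\phi_k$. Therefore
$$\frac{\phi_k}{4n}\le p_k\le\frac{\phi_k}n.$$

Among $100n$ goods, the number wanted by a given set of $k$ users is binomial with mean at least $25\phi_k$. By a Chernoff bound, it is below $k$ with probability at most $e^{-3\phi_k}$. There are at most $e^{\phi_k}$ such sets. Hall's condition thus fails with probability at most $\sum_ke^{-2\phi_k}\le\sum_ke^{-2k}<1/2$. When it holds, the prophet gives every user a wanted good and earns welfare at least $1$.

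Now consider any policy. While $k$ users have zero reward, each step reduces their number by at most one, and does so with probability at most $p_k$. The time until all rewards are positive therefore stochastically dominates a sum of independent geometric variables with parameters $p_1,\dots,p_n$. This sum has mean at least
$$n\sum_{k=1}^n\frac1{\phi_k}\ge n\int_1^n\frac{dx}{x\ln(en/x)}=n\ln\ln(en),$$
and variance at most $16n^2\sum_kk^{-2}\le27n^2$.

By Chebyshev's inequality, all rewards are positive within $\frac n2\ln\ln(en)$ steps with probability at most $108/(\ln\ln(en))^2$. On that event NSW is at most the average reward, which is at most $\frac12\ln\ln(en)$.

(b) Each user wants each good independently with probability $1/2$. Give each good to a user with zero reward who wants it, whenever there is one. This serves everyone in at most $2n$ steps in expectation. Markov's inequality gives $\mathrm{OPT}(4n)\ge1/2$.

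Under a Markov policy with horizon $T'\le\frac n4\log_2n$, the steps are independent. Let $x_{tu}\le1/2$ be the probability that step $t$ rewards user $u$, so that $\sum_ux_{tu}\le1$. Let $U$ be the number of users who end with zero reward. By convexity,
$$\mathbb EU=\sum_u\prod_t(1-x_{tu})\ge\sum_u4^{-\sum_tx_{tu}}\ge n\,4^{-T'/n}\ge\sqrt n.$$
For $u\ne w$ we have $1-x_{tu}-x_{tw}\le(1-x_{tu})(1-x_{tw})$. The indicators counted by $U$ thus have nonpositive covariances, and $\mathrm{Var}\,U\le\mathbb EU$. Chebyshev's inequality gives $\Pr[U=0]\le1/\sqrt n$. Since NSW is at most $T'/n$, the bound follows. ∎

## 7 Future Work

We do not know whether the triple logarithm in Theorem 1 can be removed. It comes only from the binary search over thresholds. Nor do we prove that any stretch is computationally necessary to match the optimal policy in the i.i.d. model. Our policies use a known distribution and an undiscounted objective, and it remains open whether similar guarantees hold with learning or discounting. Finally, Proposition 1 limits what is possible in general MOMDPs, but there may be useful classes with action-dependent transitions for which the users can still be separated as in Lemma 2.
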